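# Large-scale Clustered Bundle Size Pricing: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

Clustered bundle size pricing splits a catalog into clusters and prices a bundle by the number of items it takes from each. We determine the worst-case number of clusters needed to screen $K$ customer types, up to a factor $K^{o(1)}$. We work in the large-scale model of Abdallah, Asadpour and Reed, with zero marginal costs. Valuations are additive and i.i.d. given the type, each customer buys once, and the number of items tends to infinity. We construct markets in which $m$ clusters earn only an $O(m/K^{1/3})$ fraction of the mixed bundling profit, although the types are ordered by stochastic dominance. The exponent is sharp: in every market of this model, $K^{1/3+o(1)}$ clusters earn any fixed fraction below one of the profit of the optimal mechanism. We also show that regular bundle size pricing, which is optimal for two ordered types, has worst-case guarantee $\Theta(\log K/K)$ for $K$ ordered types.

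## 1. Introduction

A firm with a large catalog cannot post a price for every subset of its products. Under *bundle size pricing* (BSP), it posts one price per quantity and lets each customer pick the items. Under *clustered BSP*, it divides the catalog into groups and sells plans with an allowance for each group. The number of clusters measures the complexity of the offer. One cluster gives BSP, and one cluster per item gives mixed bundling.

Abdallah, Asadpour and Reed (2017) show that very simple offers suffice in several large markets. They trace the inefficiency of BSP to differences in marginal costs and introduce clustering to remove it. With equal costs and two customer types ordered by stochastic dominance, their Theorem 5 shows that BSP asymptotically attains a second-best benchmark. We ask how far these conclusions extend to $K$ types. We set all marginal costs to zero, so that cost differences play no role, and let the number of items grow with $K$ fixed.

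Our first contribution is negative. In the worst case over ordered types, BSP earns a $\Theta(\log K/K)$ fraction of the mixed bundling profit. Pure bundling already guarantees $1/K$. Moderate clustering does not repair the loss: $K^{o(1)}$ clusters guarantee only $K^{-1+o(1)}$, and a constant guarantee requires $\Omega(K^{1/3})$ clusters.

Our second contribution shows that the exponent $1/3$ is correct. For every fixed $\varepsilon>0$, and with no ordering of the types, $K^{1/3+o(1)}$ clusters asymptotically earn a $1-\varepsilon$ fraction of the profit of any mechanism, including randomized ones. Clusters of statistically identical items are useful because they imitate a lottery over bundle sizes.

## 2. Related Literature

BSP was analyzed by Hitt and Chen (2005), and Chu et al. (2011) found numerically that it comes close to mixed bundling. The large-catalog approach is due to Bakos and Brynjolfsson (1999) and Armstrong (1999). The closest work is Abdallah et al. (2017), from which we take the model, the limiting valuation curves, and clustered BSP.

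Several qualitative separations are known. Strausz (2006) shows that randomization can help in one-dimensional screening, but not when the optimal deterministic mechanism has no bunching. Babaioff et al. (2018) show that asymmetric deterministic prices can beat size-based prices under symmetric distributions. Briest et al. (2015) and Hart and Nisan (2019) obtain unbounded gains from lotteries under correlated values. Ben-Moshe et al. (2022) bound the revenue of size-based prices against separate selling in terms of the number of items. We know of no earlier work on the number of clusters needed to screen $K$ types.

Our examples use the scaling device of Briest et al. and Hart and Nisan, which turns a sequence of "gaps" into a market (see also Psomas et al. 2022). We bound these gaps by the set-pair inequality of Frankl (1982) and Kalai (1984). Our positive result uses the partial coloring lemma of Lovett and Meka (2015), the classical maximal-function decomposition of a monotone function, and a relaxed maximum entropy problem in the spirit of Dudík et al. (2007).

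## 3. Clustered Bundle Size Pricing with Many Customer Types

A firm sells $N$ items of zero marginal cost to a risk-neutral customer with additive valuations. The customer has private type $i\in\{1,\dots,K\}$ with probability $\alpha_i>0$. Given his type, his values are i.i.d. with distribution $F_i$ on $\mathbb R_+$, which has a finite positive mean. Put
$$v_i(s)=F_i^{-1}(1-s),\qquad V_i(t)=\int_0^t v_i(s)\,ds .$$
The market is *ordered* if all variances are finite and $F_1(x)>\dots>F_K(x)$ for every $x>0$. For $K=2$, these are the distributional assumptions of Abdallah et al. (2017, Section 6).

An *$m$-cluster policy* partitions the items into at most $m$ clusters and posts prices $p(n_1,\dots,n_m)\in[0,\infty]$, with $p(0)=0$. The customer buys one vector of allowances and takes his $n_l$ favorite items from cluster $l$. This is the "super bundle" form of clustered BSP.

A *lottery* is a probability measure $q$ on $[0,1]$. We write $q(f)=\int f\,dq$, and $\delta_t$ for the unit mass at $t$. Set $(q_0,p_0)=(\delta_0,0)$. A menu of lotteries $q_i$ and prices $p_i\ge0$ is *feasible* if
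$$q_i(V_i)-p_i\ \ge\ q_j(V_i)-p_j\qquad(1\le i\le K,\ 0\le j\le K).\tag{1}$$
Let $\mathrm{OPT}$ be the supremum of $\sum_i\alpha_ip_i$ over feasible menus. Let $\mathrm{BSP}_m$ be the same supremum over menus of the form
$$q_i=\sum_{l=1}^m w_l\,\delta_{t_{il}},\tag{2}$$
where the weights $w_l\ge0$ do not depend on $i$. These are the limiting profits of the original problem. All proofs are in the Appendix.

**Proposition 1.** *Fix a market and $m$. As $N\to\infty$, the optimal $m$-cluster profit divided by $N$ tends to $\mathrm{BSP}_m$. The optimal mixed bundling profit and the optimal profit over all incentive compatible, individually rational mechanisms, divided by $N$, both tend to $\mathrm{OPT}$.*

Let $\rho(K,m)$ be the infimum of $\mathrm{BSP}_m/\mathrm{OPT}$ over all $K$-type markets of this model, and let $\rho_{\rm ord}(K,m)$ be the infimum over ordered markets. Selling only the full bundle at the best of the prices $V_i(1)$ shows that
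$$1/K\le\rho(K,m)\le\rho_{\rm ord}(K,m).$$

## 4. Bundle Size Pricing with Few Clusters

We begin with regular BSP.

**Theorem 1.** *With zero marginal costs, $\rho_{\rm ord}(2,1)=1$ and $\rho_{\rm ord}(K,1)=\Theta(\log K/K)$.*

Our main lower bound on the number of clusters is the following.

**Theorem 2.** *With zero marginal costs, for all integers $m\ge1$, $M\ge r\ge1$ and $K\ge M^2\binom Mr$,*
$$\rho_{\rm ord}(K,m)\ \le\ 2\binom{m+r}{r}\Big/\binom Mr .$$
*In particular, $\rho_{\rm ord}(K,m)\le 2(m+1)/\lfloor K^{1/3}\rfloor$.*

For fixed $r$, the bound is $O(m^rK^{-r/(r+2)})$. Hence $\rho_{\rm ord}(K,m)=K^{-1+o(1)}$ whenever $m=K^{o(1)}$.

The idea is clearest for $r=1$. Up to scale, all types share one valuation curve, except that each has a dip at one of $M$ sizes. A plan deters other types by placing some weight on their dips, but a cluster can cover only one dip. Each unit of value can then be used to screen order $M$ types under mixed bundling, and at most $m+1$ types with $m$ clusters.

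## 5. Bundle Size Pricing with Sufficiently Many Clusters

**Theorem 3.** *There is an absolute constant $C$ such that, with zero marginal costs, $K\ge3$ and $0<\varepsilon\le1$, we have $\rho(K,m)\ge1/(1+\varepsilon)$ whenever*
$$m\ \ge\ (K/\varepsilon^2)^{1/3}\,\ln(2/\varepsilon)\,\exp\!\big(C\sqrt{\ln K\,\ln\ln K}\big).$$

Together, Theorems 2 and 3 give the cube-root law.

**Corollary 1.** *Fix $c\in(0,1)$. The least $m$ with $\rho(K,m)\ge c$ is $K^{1/3+o(1)}$. The same holds for $\rho_{\rm ord}$.*

To see where the exponent comes from, sort the types by payment and divide them into blocks of $n$. Each lottery can be replaced by one with about $n$ atoms without changing its value to anyone in its own block. Its value to another type changes by about $d/n$, where $d$ is a suitable distance between the two types. We then mix in a small auxiliary menu that creates incentive slack of about $d^2$. The remaining violation is about $1/n^2$, and it must be paid only once per block. The total is about $K/n^3$. The main work is to construct the auxiliary menu for arbitrary valuation curves (Lemma C3).

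## 6. Conclusion

With zero marginal costs and a large catalog, the worst-case number of clusters needed to screen $K$ types is $K^{1/3+o(1)}$. Heterogeneous customers alone can therefore make BSP very inefficient, and clustering is a remedy even for identical items.

The analysis has limitations. The limit in $N$ is taken first, and the examples use widely dispersed valuations. We have not proved Theorem 3 for positive marginal costs. Removing its $K^{o(1)}$ factor and finding the exact guarantee for all $1<m\ll K^{1/3}$ remain open.

---

# APPENDIX

## A. Proofs of Section 3

We first record a fact used in both bounds.

**Lemma A1.** *Suppose that $0\le p_1\le\dots\le p_K$ and that (1) holds for $j<i$. Then the entries can be reassigned to form a feasible menu in which type $i$ pays at least $p_i$.*

*Proof.* Give each type his favorite entry of highest index. For type $i$, this index is at least $i$. □

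**Proof of Proposition 1.** Consider a cluster of $k$ items with empirical value distribution $\hat F$. For type $i$ and every $n\le k$, the sum of the $n$ largest values differs from $kV_i(n/k)$ by at most $k\int|\hat F-F_i|$. This has expectation $o(k)$ by dominated convergence.

Hence there are $\eta_N\to0$ with the following property, for every partition into at most $m$ clusters of sizes $N_l$. With probability at least $1-\eta_N$, every allowance vector has normalized value within $\eta_N$ of $\sum_l(N_l/N)V_i(n_l/N_l)$. Call this the good event.

Given a policy, select for each type the most expensive vector that he buys on the good event. These selections have the form (2) and satisfy (1) up to $2\eta_N$. Off the good event, expected payments are $o(N)$ by uniform integrability of sample means. Passing to convergent weights, sizes and prices bounds the limit superior of the normalized profit by $\mathrm{BSP}_m$.

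Conversely, round a feasible menu of the form (2) to integer cluster sizes and allowances, and charge $(1-\gamma)Np_i$ for entry $i$. This is the standard discounting argument. If type $i$ chooses entry $j$ on the good event, comparison with (1) gives $\gamma(p_i-p_j)\le o(1)$. Letting $N\to\infty$ and then $\gamma\to0$ proves the first claim.

Next, consider any mechanism, with allocation rule $a:\mathbb R_+^N\to[0,1]^N$. We may assume nonnegative payments, by subtracting the payment at the zero valuation. Let $\xi_1,\dots,\xi_N$ be independent uniform variables, and put $x^i_n=v_i(\xi_n)$. Incentive compatibility makes $a_n(x)$ nondecreasing in $x_n$. Therefore
$$g_j(s)=\frac1N\sum_n\mathbb E[a_n(x^j)\mid\xi_n=s]$$
is nonincreasing, and equals $q_j((s,1])$ almost everywhere for some lottery $q_j$. Moreover,
$$N^{-1}\mathbb E[x^i\cdot a(x^j)]=\int v_ig_j=q_j(V_i).$$
Averaging the incentive and participation constraints gives (1), with $p_i$ the expected normalized payment. So the profit is at most $N\cdot\mathrm{OPT}$.

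Finally, by Carathéodory's theorem, each lottery in a feasible menu can be replaced by one with at most $K+1$ atoms and the same integrals of $V_1,\dots,V_K$. The jumps of the $K$ resulting quantile functions cut $[0,1]$ into at most $K^2+1$ intervals. Using their lengths as weights shows that $\mathrm{BSP}_{K^2+1}=\mathrm{OPT}$. Every clustered policy is a mixed bundling policy, which completes the proof. □

## B. Proofs of Section 4

Let $W_1,\dots,W_K$ be nondecreasing, concave, piecewise linear functions on $[0,1]$ that vanish at $0$. For lotteries $q_1,\dots,q_K$, define
$$\mathrm{gap}_i=\min_{0\le j<i}\big(q_i(W_i)-q_j(W_i)\big)^+ .$$

**Lemma B1.** *Suppose that some lotteries have all gaps at least $a>0$, and that $\sum_i\mathrm{gap}_i\le b$ whenever each lottery has at most $m$ atoms. Then $\rho_{\rm ord}(K',m)\le b/(Ka)$ for all $K'\ge K$.*

*Proof.* For $0<\gamma<1/2$ and large $H$, set
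$$v_i(s)=H^i\,(W_i'(s)+\gamma)\Big(\frac{1-s}{s}\Big)^{\gamma},\qquad \alpha_i=H^{-i}/Z,$$
where $Z$ normalizes the probabilities. Each $v_i$ is square integrable and decreases strictly from $\infty$ to $0$. For $H$ large given $\gamma$, we have $v_{i+1}(s+)>v_i(s-)$ on $(0,1)$. Applying this at $s=1-F_i(x)$ gives $F_{i+1}(x)<F_i(x)$ for $x>0$. So the market is ordered.

Let $\gamma\to0$ and $H\to\infty$ accordingly. Then $H^{-i}V_i\to W_i$ uniformly. The lotteries with gaps at least $a$, at prices $H^i(a-o(1))$, satisfy Lemma A1. Hence $Z\cdot\mathrm{OPT}\ge Ka-o(1)$.

In any feasible menu, $p_i\le p_j+q_i(V_i)-q_j(V_i)$, and $p_j=O(H^{i-1})$ for $j<i$. Thus $H^{-i}p_i\le\mathrm{gap}_i+o(1)$, and $Z\cdot\mathrm{BSP}_m\le b+o(1)$.

For $K'>K$, add types whose values are successively larger multiples of those of type $K$, and let their probabilities tend to zero. □

Both examples use the same curves. Fix $M$ and a large $\Gamma$. In the two constructions, $o(1)$ refers to $\Gamma\to\infty$. Put $t_0=0$, and for $1\le l\le2M$ put $t_l=\Gamma^{l-2M}$ and $\phi_l(t)=\min(t/t_l,1)$. For $A\subseteq\{1,\dots,M\}$, let
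$$W_A=\sum_{k\notin A}\phi_{2k-1}+\sum_{k\in A}\phi_{2k}.$$
Then $W_A(1)=M$, $W_A(t_{2k})=k+o(1)$, and $W_A(t_{2k-1})=k-1\{k\in A\}+o(1)$. Let $\sigma_A$ be uniform on the $M$ points $t_{2k-1}$ $(k\notin A)$ and $t_{2k}$ $(k\in A)$. It follows that
$$\sigma_A(W_{A'})=\frac{M+1}2-\frac{|A'\setminus A|}{M}+o(1).\tag{3}$$

**Proof of Theorem 1.** *The example.* Take $M=\lceil64\ln K\rceil$ and independent uniformly random sets $A_1,\dots,A_K$. By Hoeffding's inequality, $\mathbb P(|A_i\setminus A_j|<M/8)\le e^{-M/32}\le K^{-2}$ for $i\ne j$. So some choice has all these differences of size at least $M/8$. With $W_i=W_{A_i}$, equation (3) shows that the lotteries $\sigma_{A_i}$ have gaps at least $1/8-o(1)$.

If instead $q_i=\delta_{s_i}$, then $\mathrm{gap}_i$ is at most the increase of $\sum_l\phi_l$ from $\max_{j<i}s_j$ to $\max_{j\le i}s_j$. These gaps sum to at most $2M$. Lemma B1 gives $\rho_{\rm ord}(K,1)\le16M/K$.

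*The guarantee.* In an ordered market, $v_1\le\dots\le v_K$. Write $\bar\alpha_i=\sum_{k\ge i}\alpha_k$ and $B=\mathrm{BSP}_1$. Any sizes $0=s_0\le s_1\le\dots\le s_K$ are feasible with price increments $V_i(s_i)-V_i(s_{i-1})$. They earn
$$\sum_i\bar\alpha_i\big(V_i(s_i)-V_i(s_{i-1})\big).\tag{4}$$
Let $\Phi_i(t)$ be the maximum of the first $i$ terms of (4) subject to $s_i=t$. This function is nondecreasing, with values in $[0,B]$. For $1\le j<i$ and all $s,t$,
$$\bar\alpha_i(V_i(t)-V_i(s))\le|\Phi_i(t)-\Phi_j(s)|.$$
For $s\le t$, this follows by extending a maximizer for $\Phi_j(s)$. For $s>t$, the left side is nonpositive.

Take any feasible menu, and define its gaps with $W_i=V_i$. Induction on (1) gives $p_i\le\sum_{k\le i}\mathrm{gap}_k$, so the profit is at most $\sum_i\bar\alpha_i\,\mathrm{gap}_i$. Let $f_i$ be $\Phi_i$ composed with the quantile function of $q_i$. Each term $\bar\alpha_i\,\mathrm{gap}_i$ is at most $B$, and at most $\|f_i-f_j\|_{L^1}$ for $1\le j<i$.

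Encode $f_i$ by the nondecreasing integers $\lfloor kf_i(a/k)/B\rfloor$, for $a=1,\dots,k-1$. There are at most $4^k$ codes, and functions with the same code are within $2B/k$ in $L^1$. Separating the first occurrence of each code from the others gives $\mathrm{OPT}\le4^kB+2KB/k$. The choice $k=\lceil\frac12\log_4K\rceil$ yields $\mathrm{OPT}=O(BK/\log K)$.

*Two types.* By (1), the profit is at most $q_1(V_1-\alpha_2V_2)+\alpha_2V_2(1)$. This is maximized by a point mass $\delta_{s_1}$, and then equals (4) with $s_2=1$. □

**Proof of Theorem 2.** We use the following theorem of Frankl (1982) and Kalai (1984). Suppose that pairs of sets satisfy $|A_i|\le r$, $|B_i|\le m$ and $A_i\cap B_i=\emptyset$, and that $A_i\cap B_j\ne\emptyset$ whenever $j<i$. Then there are at most $\binom{m+r}r$ pairs.

List all $r$-subsets of $\{1,\dots,M\}$, and repeat the list for $M^2$ rounds. This gives sets $A_i$ for $1\le i\le M^2\binom Mr$. Put $W_i=W_{A_i}$. To an index $i$ in round $e$, assign the lottery
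$$\frac12\sigma_{A_i}+\frac{e}{2M^2}\delta_1+\Big(\frac12-\frac e{2M^2}\Big)\delta_0.$$
By (3), every gap is at least $1/(2M)-o(1)$. The first term supplies this margin within a round, and the second supplies it against earlier rounds and against $q_0$.

Now let each $q_i$ have at most $m$ atoms. We have $W_A=W_\emptyset-\sum_{k\in A}\psi_k$, where $\psi_k=\phi_{2k-1}-\phi_{2k}\ge0$. Outside $J_k=(t_{2k-2},t_{2k}]$, the function $\psi_k$ is at most $1/\Gamma$. Up to $o(1)$, we may therefore compute gaps with
$$\widetilde W_i=W_\emptyset-\sum_{k\in A_i}\psi_k1_{J_k},$$
which takes values in $[0,M]$. Let $B_i=\{k\notin A_i:q_i(J_k)>0\}$. The intervals $J_k$ are disjoint, so $|B_i|\le m$. For a level $z$, define
$$S_z=\Big\{i:\ \max_{0\le j<i}q_j(\widetilde W_i)<z<q_i(\widetilde W_i)\Big\}.$$
If $j<i$ both lie in $S_z$, then $q_j(\widetilde W_i)<z<q_j(\widetilde W_j)$, which forces $A_i\cap B_j\neq\emptyset$. Hence $|S_z|\le\binom{m+r}r$, and
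$$\sum_i\mathrm{gap}_i=\int_0^M|S_z|\,dz+o(1)\le M\binom{m+r}r+o(1).$$
Apply Lemma B1 and let $\Gamma\to\infty$. □

## C. Proofs of Section 5

Fix a feasible menu, and relabel the types so that $p_1\le\dots\le p_K$. By Carathéodory's theorem, we may assume that each lottery has at most $K+1$ atoms. Let $\Omega$ consist of these atoms together with $0$ and $1$, so that $|\Omega|\le K^2+K+2$. All lotteries below are supported on $\Omega$. Put $U_i=V_i/V_i(1)$.

A *system* $b=(b_1,\dots,b_K)$ is a list of nonnegative measures on $\Omega$. Its *mass* is $\max_jb_j(\Omega)$, and its *slacks* are
$$s_{ij}(b)=b_i(U_i)-b_j(U_i)\qquad(1\le j\le i).$$
A system is *ascending* if all its slacks are nonnegative. By (1), the lotteries of our menu form an ascending system.

### C.1. A seminorm for rounding errors

Fix a lottery $q$ with quantile function $\tau$, and a nondecreasing $U:\Omega\to[0,1]$. Let $u=U\circ\tau$ on $[0,1]$, extended by $-1$ to the left and by $2$ to the right. For $\lambda\ge1$, define
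$$G_\lambda=\{x\in[0,1]:\ |u(y)-u(x)|\le\lambda|y-x|\text{ for all }y\in\mathbb R\}.$$
The extension forces $G_\lambda\subseteq[1/\lambda,1-1/\lambda]$.

We use F. Riesz's maximal inequality. If a nondecreasing function $u$ increases by $\Delta$ on an interval $J$, then the set of $x\in J$ with $|u(y)-u(x)|>\lambda|y-x|$ for some $y\in J$ has measure at most $2\Delta/\lambda$. Taking $J=\mathbb R$ gives
$$|[0,1]\setminus G_\lambda|\le6/\lambda.\tag{5}$$
Also, if an interval $I\subseteq[0,1]$ of length $\ell$ has an endpoint $x\in G_\lambda$, then
$$|I\cap G_{16\lambda}|\ge\ell/2.\tag{6}$$
Indeed, $u$ increases by at most $4\lambda\ell$ on $J=[x-2\ell,x+2\ell]$. So comparisons within $J$ exclude a set of measure at most $\ell/2$. For $y\in I$ and $z\notin J$, comparison through $x$ gives $|u(y)-u(z)|\le3\lambda|y-z|$.

In this subsection, we identify a function $f$ on $\Omega$ with $f\circ\tau$. Define the seminorm
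$$\|f\|=\sup\ \frac1{\lambda\sqrt k}\sum_{a=1}^k|f(y_a)-f(x_a)|,$$
where the supremum is over $\lambda\ge1$, $k\ge1$, and points $x_1\le y_1\le x_2\le\dots\le y_k$ of $G_\lambda$.

**Lemma C1.** *For every nondecreasing $W:\Omega\to[0,1]$ and every $g:\Omega\to\mathbb R$, we have $\|W-U\|\le1$ and*
$$\|W-U\|^2\le2^{11}\|g\|^2+2^7\,q(|W-U-g|).$$

*Proof.* The function $f=W-U$ has total variation at most $2$, and $G_\lambda$ is empty for $\lambda<2$. This gives the first claim.

Put $e=q(|f-g|)$. By the first claim, we may assume $e\le1$. Fix $\lambda$, $k$ and pairs as in the definition, and let $0<\ell\le1/\lambda$. For $x\in G_\lambda$, monotonicity of $W$ gives
$$f(y)\ge f(x)-\lambda(y-x)\ \ (y\ge x),\qquad f(y)\le f(x)+\lambda(x-y)\ \ (y\le x).\tag{7}$$

First consider the pairs on which $f$ falls. Discard those shorter than $2\ell$. By (7), each contributes at most $2\lambda\ell$. The other pairs have nonoverlapping windows $[x_a,x_a+\ell]$ and $[y_a-\ell,y_a]$. By (6), each window $I$ contains a point of $G_{16\lambda}$ at which $|f-g|\le(2/\ell)\int_I|f-g|$. Moving a pair to these points reduces its fall by at most $2\lambda\ell$, again by (7). Replacing $f$ by $g$ at the new points bounds the total fall by
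$$2k\lambda\ell+16\lambda\sqrt k\,\|g\|+2e/\ell.\tag{8}$$

Next consider the pairs on which $f$ rises. Merge consecutive such pairs when they are separated by less than $2\ell$. By (7), each merger reduces the sum of signed increments by at most $2\lambda\ell$. The resulting pairs have nonoverlapping outer windows $[x_a-\ell,x_a]$ and $[y_a,y_a+\ell]$, all inside $[0,1]$. Move the endpoints into these windows as before. The mergers and the resulting pairs number at most $k$ together, so (8) also bounds the total rise.

Add the two bounds, divide by $\lambda\sqrt k$, and take $\ell=\sqrt e/(\lambda\sqrt k)$, or $\ell\to0$ if $e=0$. This gives $\|f\|\le32\|g\|+8\sqrt e$. Squaring proves the lemma. □

**Lemma C2.** *Let $1\le n\le K$, and select at most $n$ functions on $\Omega$. There is a lottery $\hat q$ with $O(n\ln K)$ atoms that agrees with $q$ on the selected functions and satisfies*
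$$|(\hat q-q)(U_i-U)|\le\frac{\kappa}{n}\|U_i-U\|+\frac6{n^2}\qquad(1\le i\le K),$$
*where $\kappa=C_0\ln^2K$ for an absolute constant $C_0\ge1$.*

*Proof.* We use the partial coloring lemma of Lovett and Meka (Theorem 4 of the arXiv version, with its tolerance sent to zero by compactness). Let $z^0\in[-1,1]^k$, and let vectors $\omega_h\in\mathbb R^k$ have thresholds $c_h\ge0$ with $\sum_he^{-c_h^2/16}\le k/16$. Then some $z\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|\langle z-z^0,\omega_h\rangle|\le c_h|\omega_h|_2$ for all $h$.

Let $\Lambda$ be the least power of two with $\Lambda\ge2n^2$. Partition $[0,1]$ into the sets $G_\lambda\setminus G_{\lambda/2}$, for $\lambda=2,4,\dots,\Lambda$, and a remainder. Through $\tau$, this splits $q$ into $O(\ln K)$ pieces.

By (5), the remainder has mass at most $3/n^2$. Reduce it to $n+1$ atoms by Carathéodory's theorem, preserving its mass and the selected integrals. This contributes an error of at most $6/n^2$.

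The piece indexed by $\lambda$ has mass at most $12/\lambda$, and its atoms lie in $\tau(G_\lambda)$. Suppose that it has $a\ge64(n+1)$ atoms. Form disjoint pairs of consecutive atoms, and take the $k=\lfloor a/4\rfloor$ lightest pairs. Each has mass $w_l\le12/(\lambda k)$. Write the division of this mass between its two atoms as $w_l(1\pm z_l)/2$, with current value $z^0$.

Moving from $z^0$ to $z$ changes the integral of $f$ by $\langle z-z^0,\omega(f)\rangle$, where $\omega(f)_l$ is $w_l/2$ times the increment of $f$ over pair $l$. By the definition of the seminorm, the $h$th largest absolute increment is at most $\lambda\|f\|/\sqrt h$. Hence
$$|\omega(f)|_2\le\frac6k\|f\|\sqrt{1+\ln k}.$$

Use threshold $0$ for the selected functions, and threshold $4\sqrt{\ln K}$ for the functions $U_i-U$. The hypothesis of the partial coloring lemma holds because $n+1\le k/16$. The resulting move removes at least $a/10$ atoms and preserves the mass and the selected integrals. It changes the integral of $U_i-U$ by $O(\|U_i-U\|\ln K/k)$.

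Repeat until fewer than $64(n+1)$ atoms remain. The number of atoms decreases geometrically, so the sum of $1/k$ over the rounds is $O(1/n)$. Summing over the pieces proves the lemma. □

### C.2. Creating incentive slack

Now let $q=(q_1,\dots,q_K)$ be any ascending system of lotteries. Let $\|\cdot\|_j$ be the seminorm built from $q_j$ and $U_j$, and put $d_{ij}=\|U_i-U_j\|_j\le1$.

**Lemma C3.** *There is a number $L_*=\exp(O(\sqrt{\ln K\ln\ln K}))$, depending only on $K$, and an ascending system $b$ of mass at most $L_*$, such that $s_{ij}(b)\ge d_{ij}^2-K^{-2}$ for all $j\le i$.*

*Proof.* Call $(L,\theta)$ *attainable* if some ascending system $b$ of mass at most $L$ has $s_{ij}(b)\ge d_{ij}^2-\theta$ for all $j\le i$. Put $T=2^{18}\ln K$. We claim that, for $0<\theta\le1\le L$,
$$(L,\theta)\text{ attainable}\ \Longrightarrow\ (TL,\ 2^8\theta/L)\text{ attainable}.\tag{9}$$
The zero system attains $(2^8,1)$. By (9), the pair $(2^8T^k,\,T^{-k(k-1)/2})$ is then attainable for every $k$. Taking $k=1+\lceil2\sqrt{\ln K/\ln T}\rceil$ proves the lemma. It remains to prove (9).

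*Step 1: smoothing the types.* Let $b$ attain $(L,\theta)$. Put
$$\pi=b+Lq,\qquad h_j=\pi_j(U_j)\in[0,2L],\qquad D_{ij}=s_{ij}(\pi)=h_i-\pi_j(U_i).$$
Then $\pi$ has mass at most $2L$, and $D_{ij}\ge\max(0,d_{ij}^2-\theta)$. Let $\beta=\theta/\ln K$.

For a probability vector $\mu$ on $\{j,\dots,K\}$, write $U_\mu=\sum_y\mu(y)U_y$ and $\mu(h)=\sum_y\mu(y)h_y$. Let $\mathrm{Ent}(\mu)\in[0,\ln K]$ be its entropy. For a nonnegative measure $\nu$ on $\Omega$ of mass at most $4L$, define
$$\mathcal L_j(\mu,\nu)=\mu(h)-\beta\,\mathrm{Ent}(\mu)+\nu(U_j-U_\mu).$$
This function is continuous, convex in $\mu$ and affine in $\nu$, on compact convex sets. It therefore has a saddle point $(\mu_j,\nu_j)$, with value $h_j'=\min_\mu\max_\nu\mathcal L_j$.

Put $\eta_j=\max_\Omega(U_j-U_{\mu_j})$, which is nonnegative because $0\in\Omega$. Then
$$h_j'=\mu_j(h)-\beta\,\mathrm{Ent}(\mu_j)+4L\eta_j.$$
Comparison with the point mass at $j$ gives
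$$-\theta\le h_j'\le h_j,\qquad \mu_j(h)+4L\eta_j\le h_j+\theta.$$
Fix $j\le i$. We have $|U_{\mu_i}-U_i|\le U_{\mu_i}-U_i+2\eta_i$ and $Lq_j\le\pi_j$. It follows that
$$\sum_y\mu_i(y)D_{yj}+L\,q_j(|U_{\mu_i}-U_i|)\ \le\ \mu_i(h)-\pi_j(U_i)+4L\eta_i\ \le\ \theta+D_{ij}.\tag{10}$$
Both terms on the left are nonnegative. When $i=j$, the right side equals $\theta$.

*Step 2: a system whose slack dominates relative entropy.* Define
$$\pi_j'=\nu_j+\big(h_j'-\nu_j(U_j)+5L\big)\delta_1 .$$
The coefficient of $\delta_1$ is nonnegative, and the mass of $\pi'$ is at most $11L$. Since $U_i(1)=1$,
$$D'_{ij}:=s_{ij}(\pi')=h_i'-h_j'-\nu_j(U_i-U_j).$$
The minimizer of $\mathcal L_j(\cdot,\nu_j)$ is $\mu_j(y)\propto\exp((\nu_j(U_y)-h_y)/\beta)$. Consequently $\mathcal L_j(\mu,\nu_j)=h_j'+\beta\,\mathrm{KL}(\mu\|\mu_j)$, where KL denotes relative entropy. For $j\le i$, the vector $\mu_i$ is admissible in problem $j$, so
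$$h_i'\ge\mathcal L_i(\mu_i,\nu_j)=\mathcal L_j(\mu_i,\nu_j)+\nu_j(U_i-U_j).$$
Therefore $\pi'$ is ascending, and
$$D'_{ij}\ge\beta\,\mathrm{KL}(\mu_i\|\mu_j).\tag{11}$$

*Step 3: comparing with $d_{ij}$.* Fix $j\le i$, and set
$$g=U_{\mu_i}-U_{\mu_j}=\sum_{y\ge j}(\mu_i(y)-\mu_j(y))(U_y-U_j),\qquad \chi=\sum_{y\ge j}\frac{(\mu_i(y)-\mu_j(y))^2}{\mu_i(y)+\mu_j(y)}.$$
We have $\chi\le2$, and also
$$\chi\le2\sum_y\big(\sqrt{\mu_i(y)}-\sqrt{\mu_j(y)}\big)^2\le2\,\mathrm{KL}(\mu_i\|\mu_j).$$
Apply the triangle and Cauchy–Schwarz inequalities. Then use $d_{yj}^2\le\theta+D_{yj}$, inequality (10) for the pairs $(i,j)$ and $(j,j)$, and finally (11). This gives
$$\|g\|_j^2\le\chi\sum_y(\mu_i(y)+\mu_j(y))\,d_{yj}^2\le\chi\,(4\theta+D_{ij})\le8(\ln K)D'_{ij}+2D_{ij}.$$
The same two instances of (10) give $q_j(|U_i-U_j-g|)\le(2\theta+D_{ij})/L$. By Lemma C1,
$$d_{ij}^2\le2^{14}(\ln K)D'_{ij}+2^{13}D_{ij}+2^8\theta/L.$$
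The ascending system $2^{14}(\ln K)\pi'+2^{13}\pi$ has mass at most $TL$. This proves (9). □

### C.3. Constructing the clusters

Set $\gamma=\varepsilon/4$ and $n=\lceil(72\kappa^2L_*K/\varepsilon^2)^{1/3}\rceil$.

**Lemma C4.** *Suppose that $n\le K$, and let $q$ be an ascending system of lotteries. There are lotteries $\hat q_j$ with $O(n\ln K)$ atoms each, and an ascending system of lotteries $q'$, such that*
$$\hat q_i(U_i)=q_i(U_i),\qquad s_{ij}(\hat q)+\gamma\,s_{ij}(q')\ge s_{ij}(q)\qquad(j\le i).$$

*Proof.* Divide the indices into consecutive blocks of $n$, the last possibly shorter. Apply Lemma C2 to $(q_j,U_j)$, selecting the functions $U_i$ in the block of $j$. Each type's value for his own lottery is unchanged, and so are the slacks within a block.

Take $b$ from Lemma C3, and put $\eta=\varepsilon/(8L_*)$. For $j<i$ in different blocks,
$$s_{ij}(q)-s_{ij}(\hat q)=(\hat q_j-q_j)(U_i-U_j)\le\eta d_{ij}^2+\frac{\kappa^2/(4\eta)+6}{n^2}\le\eta\,s_{ij}(b)+\zeta,$$
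where $\zeta=(\kappa^2/(4\eta)+7)/n^2$. Thus the ascending system with entries
$$\eta b_j+\zeta\lfloor(j-1)/n\rfloor\,\delta_1$$
covers every loss of slack. Its mass is at most $\varepsilon/8+\zeta K/n\le\gamma$, by the choice of $n$. Divide it by $\gamma$, and complete each measure to a lottery by adding mass at $0$. This gives $q'$. □

**Proof of Theorem 3.** Let $q$ be the lotteries of the fixed menu. Put $Q=\lceil8K/\varepsilon\rceil$ and $R=\lceil\log_4(9K)\rceil$, so that $\gamma^R\le1/Q$.

*Few atoms.* If $n\le K$, apply Lemma C4 repeatedly, with $q^0=q$ and $q^{e+1}=(q^e)'$. Let $z=\sum_{e=0}^{R-1}\gamma^e\hat q^{\,e}$. Telescoping and the bound $s_{ij}(q^R)\le1$ give
$$s_{ij}(z)\ge s_{ij}(q)-1/Q,\qquad z_i(U_i)\ge q_i(U_i).$$
Each $z_j$ has $O(n\ln^2K)$ atoms and mass at most $1+\varepsilon/3$. If $n>K$, then $z=q$ already has all these properties.

*A common denominator.* Round every tail mass $z_j([t,1])$ down to a multiple of $1/Q$. This creates no atoms, and lowers each $z_j(U_i)$ by an amount between $0$ and $1/Q$. Then add $(2j/Q)\delta_1$ to $z_j$. The resulting measures have mass at most $1+\varepsilon$. With $z_0=0$, they satisfy
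$$z_i(U_i)-z_j(U_i)\ge q_i(U_i)-q_j(U_i)\qquad(0\le j<i).$$

Let $Q'=\lfloor(1+\varepsilon)Q\rfloor$. Add mass at $0$ until every $z_j$ has mass $Q'/Q$, and normalize. We obtain lotteries $\tilde q_j$ with at most $k=O(n\ln^2K)$ atoms each, whose probabilities are multiples of $1/Q'$. By (1),
$$\tilde q_i(V_i)-\tilde q_j(V_i)\ge\frac{Q}{Q'}(p_i-p_j)\qquad(0\le j<i).$$
By Lemma A1, these lotteries yield a feasible menu in which each type $i$ pays at least $p_i/(1+\varepsilon)$.

*Common weights.* Put $r_0=Q'$. While $r_{l-1}>0$, set $a_l=\lceil r_{l-1}/k\rceil$ and $r_l=r_{l-1}-a_l$. This stops after at most $1+k\ln Q'$ steps.

Regard each $\tilde q_j$ as $Q'$ units placed on at most $k$ atoms. When $r_{l-1}$ units remain unassigned, some atom holds at least $a_l$ of them. Assign $a_l$ of those units to cluster $l$. This writes every $\tilde q_j$ in the form (2), with the common weights $w_l=a_l/Q'$.

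The number of clusters is $O(n\ln^2K\,\ln(K/\varepsilon))$, which is within the bound of the theorem for a suitable $C$. Since the initial feasible menu was arbitrary, $\mathrm{BSP}_m\ge\mathrm{OPT}/(1+\varepsilon)$. □
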